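\documentclass[a4paper]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm,enumerate,hyperref}
\def\R{{\mathbb R}}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\codim}{codim}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{assumption}[theorem]{Assumption}

\begin{document}
\title{Comparing penalty exponents in the primal-dual subgradient method: exact rates on polyhedral problems}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\small
We study the primal-dual subgradient method of Dinh and Mai, which penalizes the $s$th power of the constraint violation. Its general complexity bound is about $\varepsilon^{-2s}$, so it deteriorates as $s$ grows. We prove that the order is reversed when the constraints are polyhedral and the objective is polyhedral plus quadratic. The complexity is then $\mathcal O(\varepsilon^{-(3-s)})$ for $1<s<2$, and $\mathcal O(\varepsilon^{-r})$, for any $r>1$, for $s=2$. These bounds hold for the last iterate and need no nondegeneracy condition. The exponents are sharp, whereas the dual subgradient method stays at $\varepsilon^{-2}$. The loss for $1<s<2$ comes from a slow mode whose asymptotic constant, for equality constraints, does not depend on the problem data.
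\end{abstract}
\tableofcontents

\section{Introduction}

Let $f_0,\dots,f_m:\R^n\to\R$ be convex, $A\in\R^{l\times n}$ and $b\in\R^l$. These data define the convex optimization problem (COP)
\begin{equation}\label{eq:cop}
p^\star=\inf_{x\in\R^n}\{f_0(x)\ :\ f_i(x)\le0\,,\ i=1,\dots,m\,,\quad Ax=b\}\,.
\end{equation}
The primal-dual subgradient method (PDS) of Dinh and Mai \cite{DM} takes normalized descent-ascent steps of length $\gamma_k$ on the Lagrangian of \eqref{eq:cop}, augmented by the $s$th power of the constraint violation. There are three kinds of exponent:
\begin{enumerate}[(a)]
\item $s=2$ gives the method in Boyd's notes \cite[Section 8]{Boyd}.
\item $s=1$ gives the nonsmooth penalty used in exact penalty methods.
\item $1<s<2$ is the interpolation proposed in \cite{DM}.
\end{enumerate}
For $\gamma_k=(k+1)^{-1+\delta/2}$ with $\delta\in(0,1)$, Dinh and Mai prove the complexity $\mathcal O(\varepsilon^{-2s/\delta})$ for the best iterate. By this bound, $s=2$ is the worst choice, and every choice is inferior to their dual subgradient method (DSG), of complexity $\mathcal O(\varepsilon^{-2})$. Yet they report that $s=2$ converges fastest on two families of test problems. Both families, as well as their support vector machines, have the following form:

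\begin{assumption}\label{ass:poly}
The objective is $f_0(x)=\frac12x^\top Qx+P(x)$ with $Q\succeq0$. Each of $P,f_1,\dots,f_m$ is a maximum of finitely many affine functions. The set $X^\star$ of optimal solutions is nonempty.
\end{assumption}

We ask how the true rate of PDS on such a problem depends on $s$. The results known to us do not decide this:
\begin{itemize}
\item General results on primal-dual subgradient methods give the complexity $\varepsilon^{-2}$, either for averages \cite{NO,Nes,MT} or for the last iterate of a different scheme \cite{BK}.
\item Subgradient methods are faster on functions with sharp growth, and converge linearly with tuned geometric steps \cite{Goffin,YL,JM}. This applies to an exact penalty function when $Q=0$ and a bound on the multipliers is known. It does not apply to PDS, whose multipliers move and whose augmented Lagrangian need not be sharp.
\item Linear convergence of primal-dual methods under error bounds \cite{AHLL,ZCZW} uses proximal steps or projections for the nonsmooth part. PDS uses only subgradients, and its iterates keep crossing the kinks.
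\item The power augmented Lagrangian method also has a penalty exponent in $(1,2]$, and is locally superlinear under growth conditions \cite{OBLP}. It solves a subproblem at each iteration and moves the multiplier along the gradient of the penalty. PDS moves it along the residual itself.
\item For $n=1$, $f_0=0$ and the constraint $x=0$, the multiplier in the continuous-time version of PDS solves $\ddot\nu+\rho s|\dot\nu|^{s-2}\dot\nu+\nu=0$, where $\rho$ is the penalty coefficient. D\'iaz and Li\~n\'an \cite{DL} found that, for $1<s<2$, this oscillator has exceptional fast orbits as well as slow orbits decaying like $t^{-(s-1)/(2-s)}$; see also \cite{AD,Vaz}. This is the closest precedent for our slow mode. It is a scalar equation, with no objective and no discretization.
\end{itemize}

\paragraph{Contribution.} Under Assumption \ref{ass:poly} we prove three things.
\begin{enumerate}
\item For $1<s<2$ and the steps of \cite{DM}, the last iterate of PDS has error $\mathcal O(k^{-1+\delta/2}+k^{-\delta/(4-2s)})$. For $s=2$ the second term is absent (Theorem \ref{th:upper}). This improves the exponent of \cite{DM} for all $s\in(1,2]$ and all $\delta$. We do not assume uniqueness of solutions, Slater's condition or strict complementarity.
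\item For equality constraints, $1<s<2$ and sufficiently fast decaying steps, the suitably rescaled infeasibility converges. Its limit is either zero or an explicit number depending only on $s$ and $\rho$ (Theorem \ref{th:limit}).
\item The rates are attained on every equality-constrained problem whose solution is unique and lies at a kink. On these problems, no decreasing, square-summable, nonsummable step rule guarantees a complexity below $\varepsilon^{-(3-s)}$ (Theorem \ref{th:lower}), and DSG does not go below $\varepsilon^{-2}$ (Theorem \ref{th:dsg}).
\end{enumerate}
Table \ref{tab:rates} summarizes the outcome. For $s=1$ our result is only local (Proposition \ref{prop:one}). It is enough to show that, near a solution, every intermediate exponent can be slower than both endpoints.

\begin{table}[ht]
\caption{\small Complexity with suitably chosen $\delta$. Here $r>1$ is arbitrary.}\label{tab:rates}
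\small
\begin{center}
\begin{tabular}{|c|c|c|}
\hline
Method & General bound \cite{DM} & Under Assumption \ref{ass:poly}\\ \hline
DSG & $\varepsilon^{-2}$ & $\varepsilon^{-2}$, sharp\\ \hline
PDS, $s=1$ & $\varepsilon^{-2r}$ & $\varepsilon^{-r}$, near a unique solution\\ \hline
PDS, $1<s<2$ & $\varepsilon^{-2sr}$ & $\varepsilon^{-(3-s)}$, sharp\\ \hline
PDS, $s=2$ & $\varepsilon^{-4r}$ & $\varepsilon^{-r}$, false for $r<1$\\ \hline
\end{tabular}
\end{center}
\end{table}

The usual analysis lets the squared distance to a solution grow by $\gamma_k^2$ at every step, which is too much for these rates. We replace the squared norm by a maximum of quadratic functions whose gradient is a rounding of the iterate onto the nearby kinks (Lemma \ref{lem:round}). The idea of flattening a convex body along a finite set of directions comes from the work of Dupuis and Ishii on the Skorokhod problem \cite{DI}. The fact that steps from a finite set do not accumulate such errors is familiar from the perceptron cycling theorem \cite{BL}.

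\section{Preliminaries}

All norms are Euclidean, and Assumption \ref{ass:poly} is in force throughout. Put $F_i=\max\{f_i,0\}$, $F=(F_1,\dots,F_m)$ and
\[
c(x)=(F(x),Ax-b)\,,\qquad L(x,y)=f_0(x)+y^\top c(x)\,,
\]
where $y=(\lambda,\nu)\in Y:=\R^m_+\times\R^l$. We write $z=(x,y)$. For any $x^\star\in X^\star$, the set of dual solutions is
\[
Y^\star=\{y\in Y:\ L(\cdot,y)\ge p^\star\}=\{y\in Y:\ 0\in\partial_xL(x^\star,y)\}\,.
\]
It is closed and convex. It is also nonempty: multipliers exist for the affine pieces of the constraints, and we may add up those belonging to each $f_i$.

We use Hoffman's bound \cite{Hof} in the following form. If a finite system of linear equations and inequalities is solvable, then the distance from any point to its solution set is at most $H$ times the largest violation at that point. The constant $H$ depends on the coefficient matrix and not on the right-hand side.

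The \emph{slopes} of a polyhedral function are the gradients of its affine pieces. The next assumption is used only for lower bounds. It makes precise the nondifferentiability at the solution required in \cite[Assumption 1.1]{DM}.

\begin{assumption}\label{ass:kink}
We have $m=0$, $A\ne0$ and $X^\star=\{x^\star\}$. For each slope $a$ of $P$ that is active at $x^\star$, the vector $Qx^\star+a$ is not in the row space of $A$. Whenever a subgradient of $P$ is needed, an active slope is used.
\end{assumption}

An example is $\min\{|u|:(u,w)\in\R^2,\ w=0\}$. Under Assumption \ref{ass:kink} there is $\kappa_0>0$ such that the selected subgradients $d\in\partial_xL(x,y)$ satisfy
\begin{equation}\label{eq:kink}
\|d\|\ge\kappa_0\quad\text{for all $x$ near $x^\star$ and all $y$.}
\end{equation}

We measure the error by the distance to an optimal solution. On bounded sets, this distance controls $|f_0(x)-p^\star|+\|c(x)\|$. When $Q=0$, Hoffman's bound shows that the latter quantity in turn controls $\dist(x,X^\star)$.

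\section{Dual subgradient method (DSG)}

We begin with the method that serves as the benchmark. It is the version in \cite[Section 4]{DM} of the method of Metel and Takeda \cite{MT}.
\begin{center}
\fbox{\parbox{10.5cm}{\small
\centerline{\textbf{DSG}}
Initialization: $z_0\in\R^n\times Y$, $\beta_0=1$. For $k=0,1,\dots$ do:
\begin{enumerate}
\item $G_k=(d_k,-c(x_k))$ with $d_k\in\partial_xL(z_k)$;
\item $z_{k+1}=z_0-\beta_k^{-1}\sum_{j\le k}G_j/\|G_j\|$ and $\beta_{k+1}=\beta_k+1/\beta_k$;
\item $S_{k+1}=\sum_{j\le k}1/\|G_j\|$ and $\bar z_{k+1}=S_{k+1}^{-1}\sum_{j\le k}z_j/\|G_j\|$.
\end{enumerate}}}
\end{center}
The output $\bar x_k$ has infeasibility $\mathcal O(k^{-1/2})$ by \cite[Theorem 4.2]{DM}. Polyhedral structure does not improve this.

\begin{theorem}\label{th:dsg}
Let Assumption \ref{ass:kink} hold and let $y_0\notin Y^\star$. Then DSG satisfies
\[
\limsup_{k\to\infty}\sqrt k\,\|A\bar x_k-b\|>0\,.
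\]
\end{theorem}
The proof is in Appendix \ref{app:dsg}.

\section{Primal-dual subgradient method (PDS)}

Fix $s\in[1,2]$ and $\rho>0$. For $(u,w)\in\R^m\times\R^l$ let $\phi(u,w)=\|u\|^s+\|w\|^s$. If $s=1$, the gradient of a norm at zero is taken to be zero. The method of \cite[Section 5]{DM} can be written as follows.
\begin{center}
\fbox{\parbox{10.5cm}{\small
\centerline{\textbf{PDS}}
Initialization: $z_0\in\R^n\times Y$. For $k=0,1,\dots$ do:
\begin{enumerate}
\item $c_k=c(x_k)$ and $\tilde y_k=y_k+\rho\nabla\phi(c_k)$;
\item $T_k=(d_k,-c_k)$ with $d_k\in\partial_xL(x_k,\tilde y_k)$;
\item $z_{k+1}=z_k-\alpha_kT_k$ with $\alpha_k=\gamma_k/\|T_k\|$.
\end{enumerate}}}
\end{center}
Both $y_k$ and $\tilde y_k$ stay in $Y$ because $F\ge0$. If $T_k=0$ then $x_k$ is optimal, so we consider only runs in which this never happens. Step lengths are always \emph{admissible}: positive and nonincreasing, with $\sum\gamma_k=\infty$ and $\sum\gamma_k^2<\infty$. The main example is
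\begin{equation}\label{eq:steps}
\gamma_k=\gamma\,(k+1)^{-1+\delta/2}\,,\qquad\gamma>0\,,\quad\delta\in(0,1)\,.
\end{equation}
We define the elapsed time and a critical value of $\delta$ by
\[
t_k=\sum_{j<k}\alpha_j\,,\qquad\delta_s=\frac{4-2s}{3-s}\,.
\]
Note that $\delta_s\in(0,1)$ when $1<s<2$.

\begin{theorem}\label{th:upper}
Let $1<s\le2$. Every run of PDS converges to a point $(x_\infty,y_\infty)$ of $X^\star\times Y^\star$. There are $C,\kappa>0$, depending on the run, such that for all $j\le k$,
\[
\|x_k-x_\infty\|+\dist(y_k,Y^\star)^{1/(s-1)}\le C\big(\gamma_j+\omega(t_k-t_j)\big)\,,
\]
where $\omega(t)=(1+t)^{-1/(2-s)}$ if $s<2$, and $\omega(t)=\exp(-\kappa t)$ if $s=2$. For the steps \eqref{eq:steps},
\begin{equation}\label{eq:rate}
\|x_k-x_\infty\|=\begin{cases}\mathcal O\big(k^{-1+\delta/2}+k^{-\delta/(4-2s)}\big)&\text{if }1<s<2\,,\\[2pt]
\mathcal O\big(k^{-1+\delta/2}\big)&\text{if }s=2\,.\end{cases}
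\end{equation}
In particular, for $1<s<2$ the choice $\delta=\delta_s$ gives the rate $\mathcal O(k^{-1/(3-s)})$.
\end{theorem}
The proof of Theorem \ref{th:upper} rests on Lemmas \ref{lem:primal} and \ref{lem:dual}. Choosing $\delta_s$ requires no knowledge of the problem.

The next theorem describes the slow mode behind the second term of \eqref{eq:rate}.

\begin{theorem}\label{th:limit}
Let $1<s<2$ and $m=0$. For every run of PDS with $\gamma_k\,t_{k+1}^{1/(2-s)}\to0$, the limit
\[
\lim_{k\to\infty}t_k^{1/(2-s)}\,\|Ax_k-b\|
\]
exists. It equals either $0$ or $\Lambda:=\big(\rho s(s-1)/(2-s)\big)^{1/(2-s)}$.
\end{theorem}
For the setting $s=3/2$, $\rho=1/s$ tested in \cite{DM}, this says that $t_k^2\|Ax_k-b\|$ tends to $0$ or to $1$, whatever $f_0$, $A$ and $b$ are.

We now show that the value $\Lambda$ does occur and that both terms of \eqref{eq:rate} are needed.

\begin{theorem}\label{th:lower}
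Let Assumption \ref{ass:kink} hold and let $1<s\le2$.
\begin{enumerate}[(i)]
\item Every run of PDS satisfies $\max\{\|x_k-x^\star\|,\|x_{k+1}-x^\star\|\}\ge\gamma_k/3$ for all large $k$. In particular, $\sum_k\|x_k-x^\star\|=\infty$.
\end{enumerate}
If $s<2$, there are moreover $\bar\gamma>0$ and a nonempty open set $\Omega\subset\R^{n+l}$ such that the following hold for all $z_0\in\Omega$.
\begin{enumerate}[(i)]\setcounter{enumi}{1}
\item For the steps \eqref{eq:steps} with $\gamma\le\bar\gamma$ and $\delta<\delta_s$, we have $t_k^{1/(2-s)}\|Ax_k-b\|\to\Lambda$, and $\|Ax_k-b\|$ is of exact order $k^{-\delta/(4-2s)}$.
\item For every admissible sequence $(\gamma'_k)$ and all sufficiently small $\gamma>0$, the run with steps $\gamma_k=\gamma\gamma'_k$ satisfies
\[
\limsup_{k\to\infty}k^{1/(3-s)}\|x_k-x^\star\|>0\,.
\]
\end{enumerate}
\end{theorem}

\begin{remark}
The small factor $\gamma$ amounts to a change of units. If $(z_k)$ is a run with steps $\gamma\gamma'_k$, then $(z_k/\gamma)$ is a run with steps $\gamma'_k$ and the same $\rho$ for the objective $\gamma^{-s/(s-1)}f_0(\gamma\,\cdot)$ and the residual $\gamma^{-1/(s-1)}c(\gamma\,\cdot)$. Hence \eqref{eq:rate} is also sharp for the rule of \cite{DM}, in which $\gamma=1$.
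\end{remark}

The exponent $3-s$ tends to $2$ as $s$ decreases to $1$. At $s=1$ itself, there is no slow mode near the solution.

\begin{proposition}\label{prop:one}
Let $s=1$, $X^\star=\{x^\star\}$ and $y^\star\in Y^\star$. If $z_0$ is close enough to $(x^\star,y^\star)$ and $\gamma$ in \eqref{eq:steps} is small enough, then $\|x_k-x^\star\|=\mathcal O(k^{-1+\delta/2})$.
\end{proposition}
All these results are proved in Appendix \ref{app:pds}.

\section{Numerical experiments revisited}

We report no new computations, but the data in \cite[Sections 6.1 and 6.3]{DM} can be set beside \eqref{eq:rate}. Since $\delta_{3/2}=2/3$, the rates for $s=3/2$ and $s=2$ differ when $\delta=0.5$ and coincide when $\delta=0.99$. Table \ref{tab:data} lists the final infeasibilities of the instances in those two sections that satisfy Assumption \ref{ass:poly}.

\begin{table}[ht]
\caption{\small Final infeasibility of PDS, as reported in \cite{DM}.}\label{tab:data}
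\small
\begin{center}
\begin{tabular}{|c|c|c|c|c|}
\hline
Id & $\delta$ & $s=1$ & $s=1.5$ & $s=2$\\ \hline
1 & 0.5 & 0.0007 & 0.0034 & 0.0003\\
2 & 0.5 & 0.0008 & 0.0957 & 0.0262\\ \hline
3 & 0.99 & 0.0241 & 0.0043 & 0.0046\\
10 & 0.99 & 0.0033 & 0.0017 & 0.0019\\
11 & 0.99 & 0.0151 & 0.0021 & 0.0020\\
12 & 0.99 & 43.281 & 0.0044 & 0.0020\\ \hline
\end{tabular}
\end{center}
\end{table}

For $\delta=0.5$ the middle exponent is worse than both endpoints. For $\delta=0.99$ it is comparable to $s=2$. This agrees with the theorems, although six finite runs cannot confirm an asymptotic statement.

\section{Conclusion}

On polyhedral problems, with or without a quadratic term in the objective, PDS with $1<s\le2$ and a suitable $\delta$ is asymptotically faster than DSG, and its rate improves as $s$ grows. In this range the best exponent is $s=2$. A user who takes $s<2$ should take $\delta=\delta_s$.

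Our rates concern a fixed problem. Their constants involve Hoffman constants and may grow exponentially with $n$. We have not determined the rate for $s=1$ from arbitrary starting points. We also do not know whether the limit in Theorem \ref{th:limit} equals $\Lambda$ for almost every starting point whose multipliers never enter $Y^\star$.

\appendix
\section{Appendix}

\subsection{Dual subgradient method}\label{app:dsg}

\paragraph{Proof of Theorem \ref{th:dsg}.}
By \cite[Lemmas A.1 and A.2]{DM}, the sequences $(z_k)$ and $(G_k)$ are bounded. The proof of \cite[Lemma A.3]{DM}, which follows \cite{Nes}, gives for every $z=(x,y)$
\begin{equation}\label{eq:gap}
L(\bar x_{k+1},y)-L(x,\bar y_{k+1})\le\frac{\beta_k}{2S_{k+1}}\big(1+\|z-z_0\|^2\big)\,.
\end{equation}
Suppose that $G_k\to0$ along a subsequence. Any cluster point $(x,y)$ of the corresponding $z_k$ satisfies $Ax=b$ and $0\in\partial_xL(x,y)$. Then $x=x^\star$, contrary to \eqref{eq:kink}. For the same reason, no $G_k$ vanishes. Thus $S_k$ is of exact order $k$, while $\beta_k$ is of exact order $\sqrt k$.

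The dual update reads $y_{k+1}-y_0=S_{k+1}(A\bar x_{k+1}-b)/\beta_k$. If $\sqrt k\|A\bar x_k-b\|\to0$, then $y_k\to y_0$, and so $\bar y_k\to y_0$. Taking $y\in Y^\star$ in \eqref{eq:gap} and passing to the limit gives $p^\star\le L(x,y_0)$ for all $x$. Hence $y_0\in Y^\star$, a contradiction. \qed

\subsection{Primal-dual subgradient method}\label{app:pds}

The letters $C$ and $\kappa$ denote positive constants that may change from line to line. For $s>1$ put $q=s/(s-1)\ge2$, so that $q-1=1/(s-1)$.

Let $z(t)=(x(t),y(t))$ be the piecewise affine path with $z(t_k)=z_k$. In a formula involving a time $t$, the index $k$ means the index $k(t)$ with $t_k\le t<t_{k+1}$. Thus
\[
\dot x=-d_k\,,\qquad\dot y=c_k\,,\qquad\|z(t)-z_k\|\le\gamma_k\,.
\]
Let $y^\star(t)$ be the projection of $y(t)$ onto $Y^\star$, and let $e(t)=\|y(t)-y^\star(t)\|$. All functions of $t$ that we differentiate are locally Lipschitz, and statements about their derivatives hold almost everywhere.

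\paragraph{Convergence and localization.}
Let $z^\star=(x^\star,y^\star)\in X^\star\times Y^\star$. As in \cite{DM}, the subgradient inequality and the identity $\nabla\phi(c)^\top c=s\phi(c)$ give
\[
T_k^\top(z_k-z^\star)\ge\Delta_k:=\big(L(x_k,y^\star)-p^\star\big)+\rho s\phi(c_k)\,,
\]
where both terms are nonnegative. Therefore, for every $s\in[1,2]$,
\begin{equation}\label{eq:fejer}
\|z_{k+1}-z^\star\|^2\le\|z_k-z^\star\|^2-2\alpha_k\Delta_k+\gamma_k^2\,.
\end{equation}
It follows that $\|z_k-z^\star\|$ converges, that $\sum\alpha_k\Delta_k<\infty$, and that $(T_k)$ is bounded. In particular $\alpha_k\ge\kappa\gamma_k$ and $t_k\to\infty$.

\begin{lemma}\label{lem:conv}
If $s>1$, then $z_k$ converges to a point of $X^\star\times Y^\star$.
\end{lemma}
\begin{proof}
Choose indices $k_i\to\infty$ with $\Delta_{k_i}\to0$ and $z_{k_i}\to(\bar x,\bar y)$. Then $\bar x\in X^\star$. Fix $\tau>0$ and let $I_i=[t_{k_i},t_{k_i}+\tau]$. Since $\int_{I_i}\phi(c_k)\,dt\to0$ and $s>1$, the integrals of $\|c_k\|$ and of $\|\nabla\phi(c_k)\|$ over $I_i$ tend to zero. Hence so does the integral of $\|\tilde y_k-\bar y\|$.

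For any $x'\in\R^n$, the bound $L(x_k,\tilde y_k)\ge p^\star-C\|c_k\|$ yields
\[
\frac12\frac d{dt}\|x(t)-x'\|^2\le L(x',\tilde y_k)-p^\star+C(\|c_k\|+\gamma_k)\,.
\]
Integrating over $I_i$ and letting $i\to\infty$, we obtain
\[
\tau\big(L(x',\bar y)-p^\star\big)\ge-\tfrac12\sup_t\|x(t)-x'\|^2\,.
\]
As $\tau$ and $x'$ are arbitrary, $\bar y\in Y^\star$. So $\|z_k-(\bar x,\bar y)\|$ converges, and its limit is zero.
\end{proof}

Given $x^\star\in X^\star$, translate the problem so that $x^\star=0$ and $p^\star=0$, and absorb the resulting affine term into $P$. Then $b=0$. Near the origin,
\begin{equation}\label{eq:hom}
P(x)=\max_ja_{0j}^\top x\,,\qquad F_i(x)=\max_ja_{ij}^\top x\quad(i=1,\dots,m)\,,
\end{equation}
where the $a_{ij}$ are the slopes active at $0$. The \emph{homogeneous problem} at $x^\star$ is defined by using \eqref{eq:hom} on all of $\R^n$. It has the same set $Y^\star$, and PDS acts on it in the same way as long as $x_k$ is near $0$.

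For the homogeneous problem, put $h_y(x)=P(x)+y^\top c(x)$. This function is sublinear for $y\in Y$. Scaling $x$ towards $0$ shows that
\begin{align*}
Y^\star&=\{y\in Y:\ h_y\ge0\}\,,\\
X^\star&=\{x:\ Qx=0,\ P(x)\le0,\ F(x)\le0,\ Ax=0\}\,.
\end{align*}
We say that a run is \emph{localized} from some index on if, from then on, it is a run on the homogeneous problem and satisfies, for some $R$,
\[
\gamma_k\le1\,,\qquad\|y(t)\|\le R\,,\qquad\dist(x(t),X^\star)=\|x(t)\|\le1\,.
\]

\begin{lemma}\label{lem:local}
If $s>1$, every run is eventually localized at $x^\star=x_\infty$.
\end{lemma}
\begin{proof}
By Lemma \ref{lem:conv}, only the equality needs proof. Let $v$ solve the homogeneous problem. Any subgradient $g$ of a sublinear function $h$, at any point, satisfies $g^\top v\le h(v)$. Hence $d_k^\top v\le x_k^\top Qv+h_{\tilde y_k}(v)\le0$ for all large $k$, uniformly in $v$. Since $x(t)\to0$ and $\dot x=-d_k$, it follows that $x(t)^\top v\le0$. So $0$ is the projection of $x(t)$ onto $X^\star$.
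\end{proof}

From here until the end of Lemma \ref{lem:dual}, runs are localized, and the constants depend only on the homogeneous problem and on $s$, $\rho$ and $R$. Hoffman's bound gives two estimates:
\begin{align}
\dist(x,X^\star)&\le C\big(\|Qx\|+h_{y^\star(t)}(x)+\|c(x)\|\big)&&\text{for }x\in\R^n\,,\label{eq:E1}\\
\dist(y,Y^\star)&\le C\|g\|&&\text{for }y\in Y,\ g\in\partial h_y(0)\,.\label{eq:E2}
\end{align}
For \eqref{eq:E1}, use the description of $X^\star$ above and $P\le h_{y^\star(t)}+C\|c\|$. For \eqref{eq:E2}, write $g=\sum_{i,j}\pi_{ij}a_{ij}+A^\top\nu$ with $\pi\ge0$, $\sum_j\pi_{0j}=1$ and $\sum_j\pi_{ij}=\lambda_i$ for $i\ge1$. Then apply Hoffman's bound to the system $\pi\ge0$, $\sum_j\pi_{0j}=1$, $g=0$ in the unknowns $(\pi,\nu)$.

\paragraph{A Lyapunov function adapted to the kinks.}
Let $\mathcal N$ consist of the rows of $A$, the slopes $a_{ij}$, and all differences $a_{ij}-a_{ij'}$. Fix $M\ge1$ at least twice as large as the Lipschitz constant of $c$ and as the norm of every vector in $\mathcal N$. Let $\mathcal E=\{S^\perp:S\subset\mathcal N\}$, a finite family of subspaces that includes $\R^n$. Let $\Pi_E$ be the orthogonal projection onto $E$.

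Choose $\vartheta>0$ below all nonzero values of $\|\Pi_Ea\|$ with $E\in\mathcal E$ and $a\in\mathcal N$. Define $r_0=1$ and $r_{j+1}=\big(r_j^2+M^2(r_j+1)^2/\vartheta^2\big)^{1/2}$. For $\sigma>0$ set
\[
V(x,\sigma)=\frac12\max_{E\in\mathcal E}\Big(\|\Pi_Ex\|^2+r_{\codim E}^2\,\sigma^2\Big)\,.
\]
Then
\begin{equation}\label{eq:V}
\|x\|^2+\sigma^2\le2V(x,\sigma)\le\|x\|^2+r_n^2\sigma^2\,.
\end{equation}
If $E$ attains the maximum, we call $\hat x=\Pi_Ex$ a \emph{$\sigma$-rounding} of $x$. Along a Lipschitz path $(x(t),\sigma(t))$,
\begin{equation}\label{eq:dV}
\frac d{dt}V=\hat x^\top\dot x+r_{\codim E}^2\,\sigma\dot\sigma\,.
\end{equation}

\begin{lemma}\label{lem:round}
Let $\hat x$ be a $\sigma$-rounding of $x$, and let $\|x'-x\|\le\sigma$. Then $\|\hat x-x'\|\le(r_n+1)\sigma$, and each $a\in\mathcal N$ satisfies
\[
a^\top\hat x=0\qquad\text{or}\qquad|a^\top\hat x|\ge M\max\{\sigma,\|\hat x-x'\|\}\,.
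\]
In particular, $a^\top x'\ge0$ implies $a^\top\hat x\ge0$.
\end{lemma}
\begin{proof}
Let $j=\codim E$. Comparing $E$ with $\R^n$ gives $\|x-\hat x\|\le r_j\sigma$, so $\max\{\sigma,\|\hat x-x'\|\}\le(r_j+1)\sigma$. If $a^\top\hat x\ne0$, then $E'=E\cap a^\perp$ belongs to $\mathcal E$ and has codimension $j+1$. Comparing $E$ with $E'$ gives
\[
\frac{(a^\top\hat x)^2}{\|\Pi_Ea\|^2}=\|\Pi_Ex\|^2-\|\Pi_{E'}x\|^2\ge(r_{j+1}^2-r_j^2)\sigma^2\,.
\]
Hence $|a^\top\hat x|\ge M(r_j+1)\sigma$. In this case $|a^\top(x'-\hat x)|\le\frac12|a^\top\hat x|$, which proves the last claim.
\end{proof}

\begin{lemma}\label{lem:key}
Let $1\le s\le2$ and $\sigma\ge\gamma_k$. Let $\hat x$ be a $\sigma$-rounding of $x(t)$, and let $\hat c=c(\hat x)$. Then $\|\hat c-c_k\|\le C\sigma$, and either $\hat c=0$ or $\|\hat c\|\ge\sigma$. Moreover,
\begin{equation}\label{eq:key}
d_k^\top\hat x\ge\kappa\|x(t)\|^2+\frac\rho4\|\hat c\|^s+\big(y(t)-y^\star(t)\big)^\top\hat c-C\sigma^2\,.
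\end{equation}
\end{lemma}
\begin{proof}
Apply Lemma \ref{lem:round} with $x'=x_k$. Every coordinate of $\hat c$ has the form $a^\top\hat x$ with $a\in\mathcal N$. So each of the two blocks of $\hat c$ is either zero or has norm at least $\max\{\sigma,2\|\hat c-c_k\|\}$. The first two claims follow. If $\hat u$ is a nonzero block of $\hat c$ and $u$ is the corresponding block of $c_k$, then $u^\top\hat u\ge\frac12\|\hat u\|^2$ and $\|u\|^{s-2}\ge\frac23\|\hat u\|^{s-2}$. Consequently,
\[
\nabla\phi(c_k)^\top\hat c\ge\tfrac13\phi(\hat c)\ge\tfrac13\|\hat c\|^s\,.
\]

The last claim of Lemma \ref{lem:round}, applied to differences of slopes, shows that every slope active at $x_k$ is active at $\hat x$. This gives the exact identity
\[
d_k^\top\hat x=x_k^\top Q\hat x+P(\hat x)+\tilde y_k^\top\hat c\,.
\]
Write $y^\star=y^\star(t)$. Since $\|\hat x\|\le\|x(t)\|$ and $\|\hat c\|\le C\|\hat x\|$, we obtain
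\[
d_k^\top\hat x\ge\hat x^\top Q\hat x+h_{y^\star}(\hat x)+\frac\rho3\|\hat c\|^s+(y(t)-y^\star)^\top\hat c-C\sigma\|x(t)\|\,.
\]
By localization, \eqref{eq:E1} and $\|\hat x\|\le1$,
\[
\|x(t)\|^2\le2\dist(\hat x,X^\star)^2+C\sigma^2\le C\Big(\hat x^\top Q\hat x+h_{y^\star}(\hat x)+\frac\rho{12}\|\hat c\|^s+\sigma^2\Big)\,.
\]
Combine the last two inequalities and absorb $C\sigma\|x(t)\|$ by Young's inequality.
\end{proof}

\paragraph{Primal and dual errors.}
The next lemma says that the primal error follows the power $q-1$ of the dual error.

\begin{lemma}\label{lem:primal}
Let $s>1$, and let $\eta$ be locally Lipschitz and nonincreasing with $\eta(t)\ge\gamma_{k(t)}$. Put $\sigma=\eta+(4e/\rho)^{q-1}$ and $v(t)=\sqrt{2V(x(t),\sigma(t))}$. Then
\[
\dot v\le-\kappa_1v+C_1(\eta+e^{q-1})\qquad\text{and}\qquad|\dot e|\le C_1v\,,
\]
with constants $\kappa_1,C_1>0$ that do not depend on $\eta$.
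\end{lemma}
\begin{proof}
By \eqref{eq:V}, $|\dot e|\le\|c_k\|\le C(\|x(t)\|+\gamma_k)\le Cv$. Since $e$ is bounded and $q\ge2$, also $\dot\sigma\le Cv$. If $\hat c\ne0$, then $\frac\rho4\|\hat c\|^{s-1}\ge\frac\rho4\sigma^{s-1}\ge e$. So the two middle terms of \eqref{eq:key} always have a nonnegative sum. Now \eqref{eq:V} and \eqref{eq:dV} give $v\dot v\le-\kappa v^2+C\sigma^2+C\sigma v$. Divide by $v$ and use $\sigma\le v$.
\end{proof}

\begin{lemma}\label{lem:dual}
Let $s>1$. If the run is localized from time $\tau$ on, then for $t\ge\tau$,
\[
e(t)^{q-1}\le C\big(\gamma_{k(\tau)}+\omega(t-\tau)\big)\,.
\]
\end{lemma}
\begin{proof}
Fix $\sigma=\gamma_{k(\tau)}\le1$ and put $w(t)=\big(2V(x(t),\sigma)+e(t)^2\big)^{1/2}$. Then $\sigma\le w\le C$. The derivative of $e^2/2$ is $(y(t)-y^\star(t))^\top c_k$, so Lemma \ref{lem:key} gives
\[
w\dot w\le-\kappa\|x(t)\|^2-\frac\rho4\|\hat c\|^s+C\sigma w\,.
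\]
In particular $\dot w\le C\sigma$. On an interval $I=[t,t+3]$ we therefore have $w\le w(t)+C\sigma\le Cw(t)$. Let $J\le C$ be the integral of $\|x(\cdot)\|^2+\|c_k\|^s$ over $I$. Since $\|c_k\|^s\le2\|\hat c\|^s+C\sigma^s$,
\begin{equation}\label{eq:diss}
w(t+3)^2\le w(t)^2-\kappa J+C\big(\sigma w(t)+\sigma^s\big)\,.
\end{equation}

We next bound $J$ from below. Choose $t'\in[t,t+1]$ and $t''\in[t+2,t+3]$ at which $\|x(\cdot)\|^2\le J$. Let $\bar y$ and $\bar g$ be the means of $\tilde y_k$ and of $d_k-Qx_k$ over $[t',t'']$. For all $u\in\R^n$ we have $(d_k-Qx_k)^\top u\le P(u)+\tilde y_k^\top c(u)$. Averaging shows that $\bar g\in\partial h_{\bar y}(0)$. The mean of $d_k$ is $(x(t')-x(t''))/(t''-t')$, so \eqref{eq:E2} yields
\[
\dist(\bar y,Y^\star)\le C\|\bar g\|\le C(J^{1/2}+\sigma)\,.
\]
H\"older's inequality and $\|\nabla\phi(c_k)\|\le C\|c_k\|^{s-1}$ give
\[
\|\bar y-y(t'')\|\le C(\sigma+J^{1/s}+J^{1/q})\,.
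\]
As $1/q\le1/2\le1/s$, it follows that $w(t+3)\le Cw(t'')\le C(J^{1/q}+\sigma)$. Insert this into \eqref{eq:diss} and use $\sigma^q\le\sigma^s$. The numbers $w_i=w(\tau+3i)$ then satisfy
\begin{equation}\label{eq:rec}
w_{i+1}^2\le w_i^2-\kappa w_{i+1}^q+C(\sigma w_i+\sigma^s)\,.
\end{equation}

Let $B=K\sigma^{s-1}$ with a large constant $K$. If $w_i\le B$, then $w_{i+1}\le B+C\sigma\le2B$. If $w_i>B$, then $\sigma w_i+\sigma^s\le2K^{1-q}w_i^q$, and we claim that
\[
w_{i+1}^2\le w_i^2-\kappa w_i^q\,.
\]
This follows from \eqref{eq:rec} when $w_{i+1}\ge w_i/2$, and from $w_i\le C$ otherwise.

Thus the sequence stays below $2B$ once it gets there, and until then it obeys the last inequality. For $q=2$ that inequality gives geometric decay. For $q>2$ it gives $w_{i+1}^{2-q}\ge w_i^{2-q}+\kappa$, and hence $w_i\le C(1+i)^{-1/(q-2)}$. The lemma follows because $e\le w$, $B^{q-1}=K^{q-1}\sigma$ and $(q-1)/(q-2)=1/(2-s)$.
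\end{proof}

\paragraph{Proof of Theorem \ref{th:upper}.}
By Lemmas \ref{lem:conv} and \ref{lem:local}, the run converges and is localized from some index $k_0$ on. Let $\tau\ge t_{k_0}$. Apply Lemma \ref{lem:primal} on $[\tau,\infty)$ with the constant function $\eta=\gamma_{k(\tau)}$. By Lemma \ref{lem:dual},
\[
\dot v\le-\kappa_1v+C\big(\gamma_{k(\tau)}+\omega(t-\tau)\big)\,,\qquad v(\tau)\le C\,.
\]
Integrating, and decreasing the constant in $\omega$ if $s=2$, we get
\begin{equation}\label{eq:cont}
\|x(t)\|+e(t)^{q-1}\le C\big(\gamma_{k(\tau)}+\omega(t-\tau)\big)\qquad(t\ge\tau)\,.
\end{equation}
This is the first claim for $j\ge k_0$. For $j<k_0$ it holds with a larger $C$, because $\gamma_j\ge\gamma_{k_0}$. For the steps \eqref{eq:steps}, take $j=\lfloor k/2\rfloor$. Then $\alpha_i\ge\kappa\gamma_i$ gives $t_k-t_j\ge\kappa k^{\delta/2}$, and \eqref{eq:rate} follows. Both exponents equal $-1/(3-s)$ when $\delta=\delta_s$. \qed

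\paragraph{Proof of Theorem \ref{th:limit}.}
We work with the localized tail of the run, so $c(x)=Ax$. Put $\theta(t)=t^{-1/(2-s)}$. The hypothesis gives $\gamma_{k(t)}=o(\theta(t))$. By \eqref{eq:cont} with $\tau=t/2$, we have $\|x(t)\|=\mathcal O(\theta(t))$ and $e(t)=\mathcal O(\theta(t)^{s-1})$.

Now let $\tau$ be large. Write $\theta=\theta(\tau)$, $y^\star=y^\star(\tau)$ and $h=h_{y^\star}$. Define $\bar c$ by
\[
\rho\nabla\phi(\bar c)=y^\star-y(\tau)\,.
\]
Then $\bar c$ is a nonnegative multiple of $y^\star-y(\tau)$, with norm $(e(\tau)/\rho s)^{q-1}=\mathcal O(\theta)$. We claim that
\begin{equation}\label{eq:track}
c_{k(\tau)}=\bar c+o(\theta)\qquad\text{as }\tau\to\infty\,.
\end{equation}

The dual of the linear program $\min\{P(x):Ax=\bar c\}$ is $\max\{-y^\top\bar c:y\in Y^\star\}$. The point $y^\star$ solves this dual because it is the projection of $y(\tau)$. Hence the polyhedron
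\[
\bar X=\{x:\ Ax=\bar c\,,\ P(x)\le-\bar c^\top y^\star\}
\]
is nonempty, and $h$ vanishes on it. Hoffman's bound gives
\begin{equation}\label{eq:E3}
\dist(x,\bar X)\le C\big(h(x)+\|Ax-\bar c\|\big)\,,
\end{equation}
with $C$ independent of $\tau$. Put $\sigma=\gamma_{k(\tau-1)}=o(\theta)$. For $t\in[\tau-1,\tau]$ define
\[
U(t)=\min_{\bar x\in\bar X}V(x(t)-\bar x,\sigma)\,.
\]
This is a finite convex function of $x(t)$, so it is Lipschitz in $t$. By \eqref{eq:V} and \eqref{eq:E3}, $U=\mathcal O(\theta^2)$.

Let $\bar x$ attain the minimum at time $t$. Comparing right derivatives with $\bar x$ held fixed gives $\dot U\le-d_k^\top u$ for some $\sigma$-rounding $u$ of $x(t)-\bar x$. Here $\|u\|=\mathcal O(\theta)$ and $u=x_k-\bar x+\mathcal O(\sigma)$. For some $g\in\partial P(x_k)$,
\[
d_k^\top u=x_k^\top Qu+(g+A^\top y^\star)^\top u+(\tilde y_k-y^\star)^\top Au\,.
\]
We estimate the three terms uniformly on $[\tau-1,\tau]$.
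\begin{itemize}
\item The first term is $\mathcal O(\theta^2)=o(\theta^s)$.
\item Since $\bar x$ minimizes $h$, we have $-A^\top y^\star\in\partial P(\bar x)$. If the slopes $a$ and $a'$ of $P$ are active at $x_k$ and $\bar x$ respectively, then $(a-a')^\top(x_k-\bar x)\ge0$. Lemma \ref{lem:round} gives $(a-a')^\top u\ge0$. Taking convex combinations shows that the second term is nonnegative. By the subgradient inequality, it is also at least $h(x_k)-C\sigma$. Since $\theta^{s-1}\le1$ and $h(x_k)=\mathcal O(\theta)$, it is therefore at least
\[
\theta^{s-1}\big(h(x_k)-C\sigma\big)\ge\kappa\theta^{s-2}h(x_k)^2-o(\theta^s)\,.
\]
\item We have $\tilde y_k-y^\star=\rho(\nabla\phi(c_k)-\nabla\phi(\bar c))+\mathcal O(\theta)$ and $Au=c_k-\bar c+\mathcal O(\sigma)$. On the ball of radius $C\theta$, the function $\phi$ is strongly convex with modulus $s(s-1)(C\theta)^{s-2}$, and its gradient is $\mathcal O(\theta^{s-1})$. So the third term is at least $\kappa\theta^{s-2}\|c_k-\bar c\|^2-o(\theta^s)$.
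\end{itemize}
Together with \eqref{eq:E3} and $U\le\dist(x_k,\bar X)^2+C\sigma^2$, these bounds give
\[
\dot U\le-\kappa\theta^{s-2}U+o(\theta^s)\,.
\]
Since $\theta^{s-2}\to\infty$, integration over $[\tau-1,\tau]$ yields $U(\tau)=o(\theta^2)$. This proves \eqref{eq:track}.

Where $e>0$ we have $\dot e=(y(t)-y^\star(t))^\top c_k/e$, and $\dot e=0$ almost everywhere on $\{e=0\}$. So \eqref{eq:track} implies
\[
\|c_{k(t)}\|=(e/\rho s)^{q-1}+o(\theta(t))\,,\qquad\dot e=-(e/\rho s)^{q-1}+o(\theta(t))\,.
\]
Let $\mu=(s-1)/(2-s)$, so that $\mu+1=\mu(q-1)=1/(2-s)$. The bounded function $\xi=t^\mu e$ satisfies
\[
\frac{d\xi}{d\log t}=\psi(\xi)+o(1)\,,\qquad\psi(\xi)=\mu\xi-(\xi/\rho s)^{q-1}\,.
\]
For large $t$, a level at which $\psi\ne0$ can be crossed in only one direction. Since $\psi$ has just two zeros on $[0,\infty)$, the function $\xi$ converges, and its limit must be one of them. At these zeros, $(\xi/\rho s)^{q-1}$ equals $0$ and $(\rho s\mu)^{1/(2-s)}=\Lambda$. Finally, $t^{1/(2-s)}\|c_{k(t)}\|=(\xi/\rho s)^{q-1}+o(1)$. \qed

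\paragraph{Proof of Theorem \ref{th:lower}.}
By Lemma \ref{lem:conv} and \eqref{eq:kink}, we have $c_k\to0$ and eventually $\|d_k\|\ge\kappa_0$. Hence $\|x_{k+1}-x_k\|/\gamma_k\to1$, which proves (i). It also follows that $\alpha_k$ is of exact order $\gamma_k$.

Let $s<2$ and keep the notation $\mu=(s-1)/(2-s)$. We shall find $\Omega$, $\bar\gamma\le1$ and $B$ such that
\begin{equation}\label{eq:barrier}
e(t)\ge\chi(t):=\big(B(1+t)\big)^{-\mu}\qquad(t\ge0)
\end{equation}
whenever $z_0\in\Omega$ and $\gamma_k\le\bar\gamma(k+1)^{-1/(3-s)}$ for all $k$. We choose a small radius $\zeta$, then $\Omega$, then a large $B$, and finally a small $\bar\gamma$.

The set $A^\top Y^\star$ is bounded and $A\ne0$, so $Y^\star$ has a boundary point $\bar y$. Translate so that $x^\star=0$, and suppose that $\|z_0-(0,\bar y)\|<\zeta/2$. Since $2/(3-s)>1$, inequality \eqref{eq:fejer} keeps the whole path within distance $\zeta$ of $(0,\bar y)$ when $\bar\gamma$ is small. For small $\zeta$, the run is then localized from the start with $R=\|\bar y\|+1$, and \eqref{eq:kink} holds at every step. The constants $C,C_1,C_2,\kappa_1$ below are therefore independent of $\zeta$, $z_0$, $B$ and the steps.

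Take $\eta=\chi^{q-1}=(B(1+t))^{-1/(2-s)}$, with $B$ so large that $\eta(0)\le\zeta$. By \eqref{eq:kink},
\begin{equation}\label{eq:time}
t_{k+1}\le C(k+1)^{(2-s)/(3-s)}\,.
\end{equation}
So $\gamma_k\le\eta(t_{k+1})$ for all $k$ if $\bar\gamma$ is small. Lemma \ref{lem:primal} then applies, and $v\le C\zeta$. Put $N=(C_1+1)/\kappa_1$ and $\Phi=e-Nv$. We obtain
\[
\dot\Phi\ge v-NC_1(\eta+e^{q-1})\,,\qquad e^{q-1}\le C\big(\max\{\Phi,0\}^{q-1}+v^{q-1}\big)\,.
\]
Since $q>2$, the term $v$ absorbs the term in $v^{q-1}$ when $\zeta$ is small. Hence $\dot\Phi\ge-C_2\eta$ wherever $\Phi\le\chi$. On the other hand, $\dot\chi=-\mu B\eta$. If $\mu B\ge C_2$, then $\Phi(0)\ge\chi(0)$ implies $\Phi\ge\chi$ at all times, and \eqref{eq:barrier} follows.

It remains to arrange $\Phi(0)\ge\chi(0)$. By \eqref{eq:V}, for small $\zeta$,
\[
\Phi(0)\ge e(0)-C\big(\|x_0\|+\eta(0)+e(0)^{q-1}\big)\ge\tfrac34e(0)-C\|x_0\|-C\eta(0)\,.
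\]
With this constant $C$, define
\[
\Omega=\big\{(x,y):\ \|(x,y-\bar y)\|<\zeta/2\,,\ \dist(y,Y^\star)>e_1\,,\ C\|x\|<e_1/4\big\}\,.
\]
This set is open. It is nonempty for small $e_1>0$ because $\bar y$ is a boundary point. On $\Omega$ we have $\Phi(0)\ge e_1/2-C\eta(0)$, which exceeds $\chi(0)$ for large $B$. This proves \eqref{eq:barrier}.

For (ii), the condition $\delta<\delta_s$ means $1-\delta/2>1/(3-s)$, so \eqref{eq:barrier} applies. The time $t_k$ is of exact order $k^{\delta/2}$, and hence $\gamma_kt_{k+1}^{1/(2-s)}\to0$. By \eqref{eq:barrier}, the function $\xi=t^\mu e$ in the proof of Theorem \ref{th:limit} does not tend to zero. So the limit is $\Lambda$.

For (iii), if $k^{1/(3-s)}\gamma'_k$ is unbounded, the claim follows from (i). Otherwise \eqref{eq:barrier} and \eqref{eq:time} apply for small $\gamma$, and they give $e(t_k)\ge\kappa k^{-(s-1)/(3-s)}$. If we had $\|x_k-x^\star\|=o(k^{-1/(3-s)})$, then
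\[
e(t_k)\le\|y_k-y_\infty\|\le\sum_{j\ge k}\alpha_j\|c_j\|=o\Big(\sum_{j\ge k}j^{-2/(3-s)}\Big)=o\big(k^{-(s-1)/(3-s)}\big)\,,
\]
a contradiction. \qed

\paragraph{Proof of Proposition \ref{prop:one}.}
By \eqref{eq:fejer}, the run is localized at $x^\star$ from the start and satisfies $e(t)\le\rho/4$. Since $s=1$, the two middle terms of \eqref{eq:key} have a nonnegative sum. With $\sigma=\gamma_j$ fixed, \eqref{eq:V} and \eqref{eq:dV} give $\dot V\le-\kappa V+C\gamma_j^2$ for $t\ge t_j$. Thus
\[
\|x_k-x^\star\|\le C\big(\gamma_j+\exp(-\kappa(t_k-t_j))\big)\,,
\]
and we take $j=\lfloor k/2\rfloor$. \qed

\end{document}
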